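# The Price of Identity: Replicability Increases Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable procedure gives the same output, with high probability, to two analysts who share a seed but not their data. We show that in high dimension this requirement makes the analysts disagree *more* on average. Call the expected distance between their outputs the churn. In any regular model and any norm, an inequality of van Trees type bounds churn below by the probability of identity times a nuclear norm. The bound is tight, and for Gaussian data we find the exact constant. For a mean in Euclidean $\mathbb R^d$, the least churn tends to $2d/\sqrt{\pi n}$ as the mismatch probability vanishes, while the sample mean has churn at most $\sqrt{2d/n}$. For prediction sets trained on $d$ linear features, with no restriction on their form, the optimal replicable churn is of order $d/\sqrt{n\min\{d,\log n\}}$ once $n\gtrsim d^4$. Recovering the ordinary rate $\sqrt{d/n}$ therefore takes exponentially many samples. For group-wise conformal calibration we determine, up to constants, the sample size needed for any combination of identity, group-level agreement and churn.

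## 1 Introduction

Two analysts who build a predictor from independent samples can be compared in two ways. One is whether their outputs are identical, which is the event controlled by replicability (Impagliazzo et al., 2022). The other is how far apart the outputs are on average, which practitioners call churn (Milani Fard et al., 2016). Identity is the stricter event, so one might expect that securing it also lowers churn.

Papamichalis, Ruane and Papamichalis (2026) found evidence to the contrary. Their method, ReCal, makes split conformal prediction replicable by rounding one threshold on a randomly shifted grid. They evaluate it on a spectrum of criteria: identity, pointwise agreement, churn and list membership. In some experiments identity improves while pointwise agreement and churn get worse, and they prove that a grid rule pays a full cell on every mismatch. This leaves open whether a better procedure could avoid the conflict. Their lower bounds also concern one threshold on a frozen score, so they do not cover trained models or general set-valued outputs.

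**Questions.** Must every replicable procedure pay for identity with churn? What quantity sets the price? Can more data remove it?

**Answers.** The price is set by a nuclear norm. For a linear target $L\theta$, ordinary estimation has churn of order $\mathbb E\|LZ\|/\sqrt n$, with $Z$ standard Gaussian. Identity with probability $a$ forces churn of order $a\,\nu(L)/\sqrt n$, where $\nu$ is the nuclear norm (Theorem 1). Rounding along a nuclear decomposition attains this (Theorem 2). The two quantities are comparable in one dimension, but they can differ by a factor $\sqrt d$.

| Problem | Ordinary churn | Least replicable churn |
|---|---|---|
| Gaussian mean, Euclidean norm, $\rho\to0$ (Theorem 2) | $\le\sqrt{2d/n}$ | $2d/\sqrt{\pi n}$ |
| Prediction sets, $d$ features, $n\gtrsim d^4$ (Theorem 3) | $O(\sqrt{d/n})$ | $\Theta\big(d/\sqrt{n\min\{d,\log n\}}\big)$ |
| Logistic classification (Corollary 1) | $O(\sqrt{d/n})$ | $\Omega(d/\sqrt{n\log n})$ |
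| $d$ groups, $n$ per group of the least order permitting identity (Theorem 4) | $O(1/\sqrt n)$ | $\Theta(\sqrt{d/n})$ |

Whether data remove the gap depends on the problem. With $d$ groups, a further factor $d$ in sample size does. With $d$ linear features it takes $e^{\Theta(d)}$ samples. For a Euclidean mean no sample size does, however crude an estimate we accept.

**Contributions.** **(C1)** A finite-sample inequality between identity and churn, with absolute constants (Theorem 1). **(C2)** A matching construction, the exact limiting constant, and a bound for lists (Theorem 2). **(C3)** The optimal churn when both training and calibration must replicate, with a lower bound for arbitrary set maps (Theorem 3). **(C4)** The joint sample complexity of three replication criteria for group-wise calibration (Theorem 4).

## 2 Related work

**Replicability.** The high-dimensional theory has mainly asked how many samples identity requires at a given accuracy. Bun et al. (2023) prove quadratic separations from privacy. Hopkins et al. (2024) relate replicable mean estimation to isoperimetric tilings and obtain the Euclidean rate $d^2/(\varepsilon^2\rho^2)$. Feldman, Lyu and Talwar (2026) give information-theoretic lower bounds, and Chen et al. (2026) treat the lists of Dixon et al. (2023). These bounds place no restriction on a procedure once $n$ is large enough for the accuracy sought. Ours apply at every sample size.

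**Approximate agreement.** Hopkins, Impagliazzo and Ye (2025) and Zhang (2026) study pointwise and approximate replicability as substitutes for identity. We ask what happens when such criteria are imposed together with identity. The closest result we know is the churn localization lemma of Papamichalis et al. (2026) for scalar grid rules.

**Tools.** A factor $\sqrt d$ is familiar from random partitions of Euclidean space (Charikar et al., 1998). The cosine density appears both in van Trees arguments (Gill and Levit, 1995) and in the rounding scheme of Kindler et al. (2008), which we use in Theorem 4.

Our analytic lemma adapts to matrix fields the obstacle-problem method by which Ouyang, Spector and Stockdale (2026) proved a dimension-free weak-type bound for Riesz transforms. Its second part is a quantitative inequality in the spirit of the vanishing mass theorem of Gennaioli and Rindler (2026). We prove the lemma in full and claim no credit for the method.

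## 3 Preliminaries: identity, churn and the nuclear norm

**Two runs.** A procedure is a jointly measurable map $\mathcal A(\mathcal D;r)$ of a sample of size $n$ and an independent seed. Write $A,A'$ for its outputs on two independent samples with the same seed. It is *$\rho$-replicable* if $\mathbb P[A\ne A']\le\rho$ under every law in the model. It is *$(m,\frac12)$-list replicable* if, under every such law, some set of $m$ outputs contains $A$ with probability at least $\frac12$.

Let $(V,\|\cdot\|)$ be a finite-dimensional normed space and $L:\mathbb R^d\to V$ a nonzero linear map. For a procedure that estimates $L\theta$, define its identity probability, churn and error by
$$a(\theta)=\mathbb P_\theta[A=A'],\qquad \chi(\theta)=\mathbb E_\theta\|A-A'\|,\qquad e(\theta)=\mathbb E_\theta\|A-L\theta\|.$$
Single bars denote the Euclidean norm of a vector and the Frobenius norm of a matrix.

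**Two norms of $L$.** With $Z\sim N(0,I_d)$, set
$$\ell(L)=\mathbb E\|LZ\|,\qquad \nu(L)=\min\Big\{\sum_{j=1}^N\|v_j\|:\ L=\sum_{j=1}^Nv_ju_j^\top,\ |u_j|=1,\ N<\infty\Big\}.$$
The unit ball of $\nu$ is the convex hull of the maps $vu^\top$ with $\|v\|,|u|\le1$. Duality therefore gives
$$\nu(L)=\max\{\operatorname{tr}(BL):\ B:V\to\mathbb R^d\text{ linear},\ |Bv|\le\|v\|\text{ for all }v\}.\tag{1}$$
For Euclidean $V$, $\nu(L)$ is the sum of the singular values.

**Regular models.** A model $(P_\theta)_{\theta\in\Theta}$ is *regular with information bound $\mathcal I$* if $\Theta\subseteq\mathbb R^d$ is open and convex, the model is everywhere differentiable in quadratic mean, and its Fisher information is at most $\mathcal I\cdot I_d$.

Let $H$ be a bounded vector statistic of $N$ observations, and let $S$ be their score. Then $D\mathbb E_\theta H=\mathbb E_\theta[(H-y)S^\top]$ for every fixed $y$. Applying Cauchy–Schwarz to each row gives
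$$|D\mathbb E_\theta H|^2\le N\mathcal I\;\mathbb E_\theta|H-y|^2.\tag{2}$$

**The cosine density.** Let $\omega_b(\theta)=\prod_jb^{-1}\cos^2(\pi\theta_j/2b)$ on $[-b,b]^d$. Its Fisher information matrix for location is $(\pi/b)^2I_d$, so
$$\int|\nabla\omega_b|\le\frac{\pi\sqrt d}{b},\qquad \int|\omega_b(\cdot+u)-\omega_b|\le\frac{\pi|u|}{b}.\tag{3}$$

## 4 Identity forces churn

**Theorem 1 (Identity–churn inequality).** *Consider a regular model with information bound $\mathcal I$, and a Lipschitz probability density $\omega$ with compact support in $\Theta$. Every procedure satisfies*
$$\nu(L)\int a\,\omega\ \le\ 168\sqrt{n\mathcal I}\int\chi\,\omega\ +\ 80\int e\,|\nabla\omega|.$$
(Proof: Appendix A.)

Some error term is needed, because a constant procedure has $a=1$ and $\chi=0$. The term asks for very little accuracy. For $L=I_d$ and $\omega=\omega_b$ it is at most $80\pi\sqrt d\,\sup e/b$. This is a small fraction of $\nu(L)=d$ as soon as the error is a small fraction of the diameter of the cube.

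The nuclear norm arises as follows. A piecewise constant approximation to $\theta\mapsto L\theta$ changes only by jumps, and the derivative of a jump has rank one. These rank-one pieces must average to $L$, so their total size is at least $\nu(L)$.

A replicable procedure need not be piecewise constant, however, and it is unconstrained whenever the runs disagree. The proof builds from it a vector field that is locally constant on a fraction of order $a$ of the parameter space, and whose derivative is controlled by the churn. A dimension-free weak-type inequality then replaces the rank-one argument.

## 5 Nuclear rounding and the exact constant

For $\beta>0$ and $U$ uniform on $[0,\beta)$, let $\operatorname{rd}(t)=U+\beta\lceil(t-U)/\beta\rceil$. This is the rounding used by ReCal. It is monotone and $\mathbb E\operatorname{rd}(t)=t+\beta/2$. Hence
$$\mathbb E|\operatorname{rd}(t)-\operatorname{rd}(t')|=|t-t'|,\qquad \mathbb P[\operatorname{rd}(t)\ne\operatorname{rd}(t')]\le|t-t'|/\beta.\tag{4}$$

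> **Algorithm 1 (Nuclear rounding).** *Shared:* an optimal decomposition $L=\sum_jv_ju_j^\top$, a width $\beta$, and the offset $U$. *Each analyst:* compute the sample mean $\hat\theta$ and output $\sum_jv_j\operatorname{rd}(u_j^\top\hat\theta)$.

Consider $n$ observations from $N(\theta,I_d)$, with $\theta\in\mathbb R^d$. Let $\chi_n^\star(\rho)$ be the infimum of $\sup_\theta\chi(\theta)$ over all $\rho$-replicable procedures with $\sup_\theta e(\theta)<\infty$.

**Theorem 2 (Optimal churn in every norm).** *For every $n$, $V$ and $L$:*

*(i) For $0<\rho\le1$,*
$$\max\Big\{\sqrt2\,\ell(L),\ \frac{1-\rho}{168}\,\nu(L)\Big\}\ \le\ \sqrt n\,\chi_n^\star(\rho)\ \le\ \rho\sqrt2\,\ell(L)+(1-\rho)\frac2{\sqrt\pi}\,\nu(L).$$

*(ii) As $\rho\downarrow0$, $\ \sqrt n\,\chi_n^\star(\rho)\to\dfrac2{\sqrt\pi}\,\nu(L)$.*

*(iii) Every $(m,\frac12)$-list replicable procedure with $\sup e<\infty$ has $\sup\chi\ge c\,\nu(L)/\sqrt{n\log(2m)}$, for an absolute constant $c>0$.*

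(Proof: Appendix B.)

By part (i), the optimal churn is $(\ell(L)+(1-\rho)\nu(L))/\sqrt n$ up to absolute constants. For $d=1$, or for $L=I_d$ with the $\ell_1$ norm, the two bounds coincide and identity costs no churn.

In the Euclidean norm, the limiting ratio to the sample mean is asymptotic to $\sqrt{2d/\pi}$. Cauchy–Schwarz also gives
$$\sup_\theta\mathbb E_\theta|A-A'|^2\ \ge\ \frac{(1-\rho)^2d^2}{168^2\,\rho\,n},$$
against $2d/n$ for the sample mean. The run-to-run variance thus diverges as the replicability requirement tightens.

## 6 Trained prediction sets: an exponential sample cost

We now require the whole pipeline to replicate. Let $X$ be uniform on $\{\pm1\}^d$ and $Y=\theta^\top X+\xi$, where $\xi\sim N(0,1)$ is independent of $X$ and $|\theta|\le1$. At miscoverage level $\alpha$, the oracle set is $\mathcal C_\theta(x)=[\theta^\top x-z,\ \theta^\top x+z]$, with $z=\Phi^{-1}(1-\alpha/2)$.

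A procedure may output any set map $x\mapsto\mathcal C(x)\subseteq\mathbb R$ with jointly measurable membership. Call it *$\eta$-efficient* if, for every $\theta$, its marginal coverage is at least $1-\alpha$ and its expected length is at most $2z+\eta$. Replicability refers to equality of the maps, and churn is
$$\chi(\theta)=\mathbb E_\theta\operatorname{Leb}\big(\mathcal C(X)\,\triangle\,\mathcal C'(X)\big).$$

**Theorem 3 (Optimal churn of prediction sets).** *Fix $\alpha,\rho\in(0,1)$. There is $\eta_0>0$ such that for each $\eta\in(0,\eta_0]$ the following hold, with $c,C>0$ depending only on $(\alpha,\rho,\eta)$.*

*(a) For all $d\ge1$ and $n\ge2$, every $\eta$-efficient $\rho$-replicable procedure has*
$$\sup_\theta\chi(\theta)\ \ge\ \frac{c\,d}{\sqrt{n\min\{d,\log n\}}}.$$

*(b) For $n\ge Cd^4$, Algorithm 2 is $\eta$-efficient and $\rho$-replicable, and its churn is at most $Cd/\sqrt{n\min\{d,\log n\}}$. Its marginal coverage is at least $1-\alpha$ under every law on $\{\pm1\}^d\times\mathbb R$.*

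*(c) For $n\ge Cd$, the same algorithm without rounding is $\eta$-efficient and has churn at most $C\sqrt{d/n}$.*

(Proof: Appendix C.)

A replicable procedure can therefore have churn $O(\sqrt{d/n})$ only if $n\ge e^{\Omega(d)}$, and $e^{O(d)}$ samples suffice. This remains true if identity is required with probability only $0.01$.

> **Algorithm 2 (Table rounding).** *Shared:* a partition of the coordinates into $K=\lceil d/k\rceil$ blocks of size at most $k=\min\{d,\lceil\frac1{16}\log_2n\rceil\}$, the width $\beta=\beta_0/\sqrt K$, and the offset $U$. Here $3\beta_0=\mathbb P[|\xi|\le z+\eta/4]-(1-\alpha)$. *Each analyst:*
> 1. Average $Y_iX_i$ over the first half of the sample, and project onto the unit ball to get $\hat\theta$.
> 2. For each block $j$ and each sign pattern $s$ on it with first entry $+1$, set $T_j(s)=\operatorname{rd}(\hat\theta_j^\top s)$ and $T_j(-s)=-T_j(s)$. Put $\hat m(x)=\sum_jT_j(x_j)$.
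> 3. Compute the split-conformal threshold $\tilde\tau$ of the scores $|Y_i-\hat m(X_i)|$ on the second half. Deploy $[\hat m(x)-\tau,\ \hat m(x)+\tau]$, where $\tau=\max\{\tilde\tau,\ z+\eta/4\}$.

The tables are those of the classical "Four Russians" method. Larger blocks mean that fewer rounded numbers enter each prediction, which lowers churn. They also mean exponentially more numbers that must all agree. Part (a) shows that no procedure makes this exchange at a better rate.

The lower bound extends to ordinary classification.

**Corollary 1 (Classifiers).** *Let $d,n\ge2$, $X\sim N(0,I_d)$ and $Y\in\{\pm1\}$, with $\mathbb P[Y=1\mid X]=(1+e^{-\theta^\top X})^{-1}$ and $\frac12\le|\theta|\le2$. For each $\rho<1$ there are $\eta,c>0$ with the following property. If a $\rho$-replicable learner outputs any classifier $h$ with $\mathbb P_\theta[h(X)\ne\operatorname{sign}\theta^\top X]\le\eta$ for all $\theta$, then*
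$$\sup_\theta\mathbb P_\theta[h(X)\ne h'(X)]\ \ge\ \frac{c\,d}{\sqrt{n\log n}}.$$
*For the plain rule $h(x)=\operatorname{sign}\sum_iY_iX_i^\top x$, the left side is $O(\sqrt{d/n})$.* (Proof: Appendix C.)

## 7 Group-wise calibration: the joint frontier

Mondrian conformal prediction calibrates one threshold per group (Vovk et al., 2005). Suppose group $j\le d$ has a score distribution function $F_j$ on $[0,1]$ with density in $[\frac12,2]$. Each analyst has $n$ scores per group, all independent, and outputs $\tau\in\mathbb R^d$. For all such laws we require
$$\max_j\mathbb E|F_j(\tau_j)-(1-\alpha)|\le\varepsilon,\qquad \mathbb P[\tau\ne\tau']\le\rho,$$
$$\frac1d\sum_j\mathbb P[\tau_j\ne\tau_j']\le\gamma,\qquad \frac1d\sum_j\mathbb E|F_j(\tau_j)-F_j(\tau_j')|\le\chi.$$
The last quantity is the probability that exactly one analyst covers a test point from a uniformly chosen group.

**Theorem 4 (Joint sample complexity).** *Fix $\alpha\in(0,1)$. Let $0<\varepsilon\le\varepsilon_0(\alpha)$, $0<\rho\le\frac12$ and $\gamma,\chi>0$, and put $s=\min\{\rho,\gamma,\chi/\varepsilon\}$. Up to factors depending only on $\alpha$, the least $n$ at which all four requirements can be met is*
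$$\frac1{\varepsilon^2}\max\Big\{\frac1{s^2},\ \frac d{\rho s}\Big\}.$$
*It is attained by a calibrator with marginal coverage at least $1-\alpha$ in every group.* (Proof: Appendix D.)

Identity alone corresponds to $s=\rho$ and costs $d/(\varepsilon\rho)^2$. At that sample size the least churn is of order $\sqrt{d/n}$. Keeping the churn $O(1/\sqrt n)$ of unrounded calibration costs $d^2/(\varepsilon\rho)^2$, which is what separate rounding of each threshold achieves. The samples saved by rounding the thresholds jointly are thus paid for in churn.

## 8 Discussion, limitations, and future work

Exact replicability and average agreement are competing goals in high dimension. An application that compares hashes needs the first. An application that counts changed predictions can be harmed by it, whichever replicable method is used.

Three limitations remain. First, the exact constant in Theorem 2(ii) is a limit at fixed dimension, and at fixed $\rho$ our bounds match only up to absolute constants. Second, the upper bound in Theorem 3 needs $n\gtrsim d^4$, and only its coverage guarantee is distribution-free. Third, we give no matching replicable learner for Corollary 1.

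## References

- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, Sorrell (2023). Stability is stable. *STOC*.
- Charikar, Chekuri, Goel, Guha, Plotkin (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
- Chen, Bastan, Pavan, Vinodchandran (2026). The price of list replicability. arXiv:2611.04532.
- Dixon, Pavan, Vander Woude, Vinodchandran (2023). List and certificate complexities in replicable learning. *NeurIPS*.
- Feldman, Lyu, Talwar (2026). Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
- Gennaioli, Rindler (2026). Concentration phenomena and the Vanishing Mass Conjecture. arXiv:2608.20899.
- Gill, Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Hopkins, Impagliazzo, Kane, Liu, Ye (2024). Replicability in high dimensional statistics. *FOCS*.
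- Hopkins, Impagliazzo, Ye (2025). Approximate replicability in learning. arXiv:2510.20200.
- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Kindler, O'Donnell, Rao, Wigderson (2008). Spherical cubes and rounding in high dimensions. *FOCS*.
- Milani Fard, Cormier, Canini, Gupta (2016). Launch and iterate: reducing prediction churn. *NeurIPS*.
- Ouyang, Spector, Stockdale (2026). A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068.
- Papamichalis, Ruane, Papamichalis (2026). Replicable conformal prediction. arXiv:2608.23638.
- Vovk, Gammerman, Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Zhang (2026). The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062.

# Appendix

## A Proofs for Section 4

### A.1 A dimension-free bound for the divergence

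Pointwise one has only $|\operatorname{div}g|\le\sqrt d\,|Dg|$. The following lemma removes the factor $\sqrt d$ in measure. On a torus $\mathbb R^d/R\mathbb Z^d$, write $\operatorname{vol}$ for normalized Lebesgue measure and $\langle\cdot\rangle$ for the average.

**Lemma 1.** *Let $g:\mathbb R^d\to\mathbb R^d$ be Lipschitz with $Dg$ periodic. Put $F=\langle|Dg|\rangle$ and $\Lambda=\langle\operatorname{div}g\rangle$.*

*(a) For $t>0$, $\operatorname{vol}\{|\operatorname{div}g-\Lambda|\ge t\}\le2F/t$.*

*(b) If $\operatorname{vol}\{\operatorname{div}g\ne0\}\le b$, then $F\ge(1-\sqrt b)|\Lambda|$.*

*Proof.* Assume $F>0$. Let $f=Dg$, fix $s\in(0,1)$, and set $\lambda=F/s$. Over periodic matrix fields $u\in H^1$, minimize
$$\big\langle\tfrac12|Du|^2+\lambda|u|-f\cdot u\big\rangle.$$
This functional is convex and continuous. It is bounded below by
$$\tfrac12\|Du\|_2^2-\|f\|_2\|u-\langle u\rangle\|_2+(\lambda-F)|\langle u\rangle|,$$
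so it is coercive by the Poincaré inequality and has a minimizer $u$. The optimality condition is
$$\mu=f+\Delta u,\qquad |\mu|\le\lambda,\qquad \mu=\lambda u/|u|\ \text{ on }\Omega:=\{u\ne0\}.$$
In particular $\Delta u\in L^2$, so $u\in H^2$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice gives $D^2u=0$, and hence $\mu=f$, almost everywhere outside $\Omega$.

Test the equation against $u/\sqrt{|u|^2+\delta^2}$. This is the gradient of a convex function evaluated at $u$, so the term containing $\Delta u$ is nonpositive. Letting $\delta\downarrow0$ gives $\lambda\operatorname{vol}(\Omega)\le\langle|f|\mathbf 1_\Omega\rangle$. Consequently
$$\operatorname{vol}(\Omega)\le s,\qquad\langle|\mu|\rangle\le F,\qquad\langle|\mu|^2\rangle\le\lambda F=F^2/s.$$

Define an operator $T$ from matrix fields to scalar fields by $\widehat{TM}(k)=k^\top\widehat M(k)k/|k|^2$ for $k\ne0$, and $\widehat{TM}(0)=0$. It is a contraction on $L^2$. Since $g$ is a linear map plus a periodic map, $Tf=\operatorname{div}g-\Lambda$. Also $T\Delta u=\sum_{i,j}\partial_i\partial_ju_{ij}$, which vanishes almost everywhere outside $\Omega$. Thus $\psi=T\mu$ satisfies
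$$\langle\psi\rangle=0,\qquad\langle\psi^2\rangle\le F^2/s,\qquad\psi=\operatorname{div}g-\Lambda\ \text{ a.e. outside }\Omega.$$

For (a), we may assume $t>F$ and take $s=F/t$. By Chebyshev's inequality the volume in question is at most $s+F^2/(st^2)=2F/t$.

For (b), we may assume $0<b<1$ and $\Lambda\ne0$. Take $s=\sqrt b-b$. Then $\psi=-\Lambda$ on a set of volume $v\ge1-\sqrt b$. Since $\psi$ has mean zero, $v<1$, and Cauchy–Schwarz on the complement gives
$$\frac{F^2}{s}\ge\langle\psi^2\rangle\ge\Lambda^2v+\frac{\Lambda^2v^2}{1-v}=\frac{\Lambda^2v}{1-v}\ge\Lambda^2\,\frac{1-\sqrt b}{\sqrt b}.$$
Multiplying by $s$ proves the claim. ∎

A compactly supported Lipschitz field $w$ can be placed on a large torus. Part (a) then reads
$$t\operatorname{Leb}\{|\operatorname{div}w|\ge t\}\le2\int|Dw|.\tag{5}$$

### A.2 A center controlled by the churn

Inequality (2) involves a second moment, whereas churn is a first moment. A standard robust selection among three runs converts one into the other.

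**Lemma 2.** *In a regular model, let $Y$ be a bounded $\mathbb R^d$-valued statistic of $n$ observations. Let $Y'$ be an independent copy and $\chi(\theta)=\mathbb E_\theta|Y-Y'|$. There is a Lipschitz map $g_0:\Theta\to\mathbb R^d$ such that, for all $\theta$ and $y$,*
$$|Dg_0(\theta)|\le6\sqrt{n\mathcal I}\,\chi(\theta),\qquad|g_0(\theta)-y|\le3\,\mathbb E_\theta|Y-y|.$$
*In particular, $\mathbb E_\theta|Y-g_0(\theta)|\le3\chi(\theta)$.*

*Proof.* Take independent copies $Y_1,Y_2,Y_3$. Let $M$ be the midpoint of a closest pair, with ties broken by index, and set $g_0(\theta)=\mathbb E_\theta M$.

Fix $y$, and let $r$ be the median of the three distances $r_i=|Y_i-y|$. Two of the points lie within $r$ of $y$. The closest pair is therefore at distance at most $2r$, and it contains one of those two points. Hence $|M-y|\le2r$.

Since $2r\le r_1+r_2+r_3$, the second bound follows. Since $r^2\le\sum_{i<j}r_ir_j$, we also have $\mathbb E|M-y|^2\le12(\mathbb E|Y-y|)^2$. For each $\theta$, some $y$ satisfies $\mathbb E_\theta|Y-y|\le\chi(\theta)$. Inequality (2) with $N=3n$ now gives the first bound. The last claim follows by averaging the second bound over $y=Y'$. ∎

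### A.3 Proof of Theorem 1

**Reduction.** Choose $B$ attaining (1), and put $G=BL$, so that $\operatorname{tr}G=\nu(L)$. Let $Y$ be the projection of $BA$ onto a closed ball containing $G(\operatorname{supp}\omega)$. Replacing $(A,L)$ by $(Y,G)$ does not decrease $a$, and it does not increase $\chi$ or $e$ on the support of $\omega$.

The claimed inequality is linear in $(a,\chi,e)$, so it suffices to prove it for each fixed seed. From now on these three functions refer to $Y$ with the seed fixed. Put $\sigma=\sqrt{n\mathcal I}$.

**A field that is often locally constant.** For each $v$, the function $\theta\mapsto\mathbb P_\theta[Y=v]$ has gradient at most $\sigma/2$ in norm, by (2) with $y=\frac12$. An atom at any parameter is therefore an atom at a rational parameter, so there are countably many atoms $v_1,v_2,\dots$ in all. Write $p_j(\theta)=\mathbb P_\theta[Y=v_j]$. Then $a=\sum_jp_j^2$.

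Set $q_j=p_j^2/2$, so that
$$q_j\le p_j/2,\qquad|\nabla q_j|\le\sigma p_j/2.\tag{6}$$
Fix a finite $J$ and $\delta>0$. Let $\zeta(t)=\min\{1,t_+/\delta\}$, and let $U_1,\dots,U_J$ be independent and uniform on $[0,1]$. With $g_0$ from Lemma 2, define
$$\kappa_j=\zeta(q_j-U_j),\qquad g=g_0+\sum_{j\le J}\kappa_j\,(v_j-g_0).$$
This field is Lipschitz, and
$$Dg=\Big(1-\sum_j\kappa_j\Big)Dg_0+\sum_j(v_j-g_0)\nabla\kappa_j^\top.$$
We have $\mathbb E_U\kappa_j\le q_j$ and $\mathbb E_U|\nabla\kappa_j|\le|\nabla q_j|$. Lemma 2 gives $|g_0-G\theta|\le3e$ and $\sum_jp_j|v_j-g_0|\le\min\{3\chi,4e\}$. Together with (6), these yield
$$\mathbb E_U|Dg|\le\tfrac32\cdot6\sigma\chi+\tfrac32\sigma\chi=\tfrac{21}2\sigma\chi,\qquad\mathbb E_U|g-G\theta|\le5e.\tag{7}$$

Suppose $U_j<q_j(\theta)-\delta$ and $U_i>q_i(\theta)$ for all $i\ne j$. Then $g\equiv v_j$ near $\theta$. These events are disjoint for different $j$, and $\sum_iq_i\le\frac12$. Hence
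$$\mathbb P_U[Dg(\theta)=0]\ge\tfrac12\sum_{j\le J}(q_j(\theta)-\delta)_+.\tag{8}$$

**Localization to level sets of the prior.** Fix $U_1,\dots,U_J$. For $t>0$ put $\zeta_t=\zeta(\omega-t)$ and $w_t=\zeta_t\,(g-G\theta)$, extended by zero. Then
$$Dw_t=N_t-\zeta_tG,\qquad N_t:=\zeta_tDg+(g-G\theta)\nabla\zeta_t^\top.$$
Compact support gives $\int Dw_t=0$, so $|G|\int\zeta_t\le\int|N_t|$. It follows that $\int|Dw_t|\le2\int|N_t|$.

On the set $\{\omega>t+\delta,\ Dg=0\}$ we have $\operatorname{div}w_t=-\nu(L)$. By (5),
$$\nu(L)\operatorname{Leb}\{\omega>t+\delta,\ Dg=0\}\le4\int|N_t|.$$
Integrate over $t$, using $\int_0^\infty\zeta_t\,dt\le\omega$ and $\int_0^\infty|\nabla\zeta_t|\,dt\le|\nabla\omega|$. This gives
$$\nu(L)\int(\omega-\delta)_+\mathbf 1\{Dg=0\}\le4\int\omega|Dg|+4\int|g-G\theta|\,|\nabla\omega|.$$
Take $\mathbb E_U$ and apply (7) and (8). Then let $\delta\downarrow0$ and let $J$ exhaust the atoms. Monotone convergence gives
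$$\frac{\nu(L)}2\int\omega\sum_jq_j\ \le\ 42\sigma\int\chi\,\omega+20\int e\,|\nabla\omega|.\tag{9}$$
Since $\sum_jq_j=a/2$, the theorem follows. ∎

## B Proof of Theorem 2

### B.1 The upper bound

For a unit vector $u$, we have $\mathbb E|u^\top(\hat\theta-\hat\theta')|=2/\sqrt{\pi n}$. By (4), Algorithm 1 has churn at most $2\nu(L)/\sqrt{\pi n}$ and mismatch probability at most $2N/(\beta\sqrt{\pi n})$. Its error is at most $\ell(L)/\sqrt n+\beta\nu(L)$.

Let the seed select $L\hat\theta$ with probability $\rho'<\rho$, and Algorithm 1 otherwise. The former has churn $\sqrt{2/n}\,\ell(L)$. For large $\beta$ the mixture is $\rho$-replicable. Letting $\rho'\uparrow\rho$ gives the upper bounds in (i) and (ii).

### B.2 The nuclear lower bounds

Apply Theorem 1 with $\omega_b$ and let $b\to\infty$. By (3) the error term vanishes, which gives the bound $(1-\rho)\nu(L)/168$ in (i).

For (iii), repeat Appendix A.3 with $q_j=\frac12\big(p_j-\frac1{4m}\big)_+$. The score is $S\sim N(0,nI_d)$. For a unit vector $u$ and $t>0$, Jensen's inequality gives
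$$\exp\big(t\,\mathbb E[u^\top S\mid Y=v_j]\big)\le e^{nt^2/2}/p_j.$$
Optimizing over $t$ yields $|\nabla p_j|\le p_j\sqrt{2n\log(1/p_j)}$. Hence (6)–(9) hold with $\sigma=\sqrt{2n\log(4m)}$.

The sum $2\sum_jq_j$ is at least the probability of the list minus $\frac14$. The seed average of $\sum_jq_j$ is therefore at least $\frac18$. Averaging (9) over the seed and letting $b\to\infty$ proves (iii).

### B.3 Reduction to a torus

Consider a $\rho$-replicable procedure with $\sup e<\infty$ and $\sup\chi=\chi_0$. The sample is equivalent to its mean together with residuals $W$. These are independent of the mean, and their law does not depend on $\theta$. After multiplying the parameter and the output by $\sqrt n$, we may take $n=1$ and write the output as $\psi(\theta+Z,W,r)$.

Since $\sup e<\infty$, the integral of $\mathbb E\|\psi(x,W,r)-Lx\|$ over any unit cube is at most a constant $M$. For an integer $R$, let $\psi_R$ agree with $\psi$ on $Q=[0,R)^d$, with $\psi_R-Lx$ periodic in $x$. The same bound $M$ holds for $\psi_R$ on lattice unit cubes.

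Let $\theta$ be uniform on $Q$. At $x\notin Q$, the density of $\theta+Z$ is at most $R^{-d}\,\mathbb P[|Z|\ge\operatorname{dist}(x,Q)]$. Summing over lattice cubes shows that the outputs of $\psi$ and $\psi_R$ differ with probability $O_d(1/R)$, and by $O_d(M/R)$ in expectation. Next, replace $\psi_R$ by $Lx$ wherever $\|\psi_R-Lx\|>K$. By dominated convergence, this change is negligible in both senses as $K\to\infty$.

For any $\delta>0$ we may thus assume that $\psi-Lx$ is bounded and periodic, with torus-averaged churn at most $\chi_0+\delta$ and torus-averaged mismatch probability at most $\rho+\delta$.

Modulo simultaneous shifts by periods, $(\theta+Z,\theta+Z')$ has the law of $(x,x+\sqrt2Z)$, with $x$ uniform and independent of $Z$. Given $Z$, the difference of the two outputs has mean $\sqrt2LZ$. Jensen's inequality gives $\chi_0+\delta\ge\sqrt2\,\ell(L)$, which completes (i).

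### B.4 The exact constant

Fix the seed and put $Y=B\psi$, with $B$ attaining (1). Let $\bar\chi$ and $\bar\rho$ be the torus averages of the churn and the mismatch probability of $Y$. In the Gaussian model, (2) holds for statistics of linear growth, so Lemma 2 applies to $Y$. All the fields below differ from $BL\theta$ by periodic functions.

**Smoothing.** Let $m_1(\theta)=\mathbb E_\theta Y$. For $s\ge1$ let $m=m_1*\varphi_s$, where $\varphi_s$ is the $N(0,s^2I_d)$ density. Lemma 2 gives $\langle|Dg_0|\rangle\le6\bar\chi$ and $\langle|m_1-g_0|\rangle\le3\bar\chi$. Write $m=g_0*\varphi_s+(m_1-g_0)*\varphi_s$, and use $\int|D^k\varphi_s|\le C_ds^{-k}$ for $k=1,2$. This gives
$$\langle|D^2m|\rangle\le C_d\,\bar\chi/s,\qquad\langle|m-g_0|\rangle\le C_d\,s\,\bar\chi.$$

The field $m$ is an average of translates of $x\mapsto\mathbb E_WB\psi(x,W,r)$. By Jensen's inequality,
$$\big\langle\mathbb E|m(x+\sqrt2Z)-m(x)|\big\rangle\le\bar\chi.$$
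Every matrix $\Gamma$ satisfies $\mathbb E|\Gamma Z|\ge\sqrt{2/\pi}\,|\Gamma|$. To see this, use the singular value decomposition and the inequality $(\sum w_iZ_i^2)^{1/2}\ge\sum w_i|Z_i|$ for probability weights $w_i$. Taylor's formula therefore gives
$$\frac2{\sqrt\pi}\langle|Dm|\rangle\le\bar\chi+d\,\langle|D^2m|\rangle\le(1+C_d/s)\,\bar\chi.$$

**Flattening.** For each atom $v$, the Neyman–Pearson lemma shows that $\Phi^{-1}(p_v)$ is $1$-Lipschitz, where $p_v(\theta)=\mathbb P_\theta[Y=v]$. For $H\ge1$ set
$$\kappa_v=\min\{1,\ \Phi^{-1}(p_v)_+/H\},\qquad g=m+\sum_v\kappa_v\,(v-m).$$
The sets $\{\kappa_v>0\}=\{p_v>\frac12\}$ are disjoint. Only finitely many of them meet a given ball, since each such $p_v$ is bounded below at the center of the ball by a common positive constant.

On $\{p_v>\frac12\}$, Lemma 2 gives $|v-g_0(\theta)|\le6\chi(\theta)$. Hence
$$\langle|Dg|\rangle\le\langle|Dm|\rangle+C_d\,s\,\bar\chi/H.$$
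The derivative $Dg$ vanishes wherever some $p_v$ exceeds $\Phi(H)$. At all other points the mismatch probability is at least $1-\Phi(H)$. Markov's inequality and Lemma 1(b), with $\Lambda=\nu(L)$, now give
$$\Big(1-\sqrt{\frac{\bar\rho}{1-\Phi(H)}}\Big)\nu(L)\le\Big(\frac{\sqrt\pi}2+\frac{C_d}s+\frac{C_d\,s}H\Big)\bar\chi.$$
Average over the seed, using concavity of the square root, and let $\delta\downarrow0$. The same inequality then holds with $\rho$ and $\chi_0$ in place of $\bar\rho$ and $\bar\chi$. Take the infimum over procedures. Letting $\rho\downarrow0$, then $H\to\infty$, then $s\to\infty$ proves (ii). ∎

## C Proofs for Section 6

### C.1 From predictions to vectors

Let $X$ be uniform on $\{\pm1\}^d$ or standard Gaussian. Let $|h|\le1$ and $t=\mathbb E|h(X)|$. Then
$$|\mathbb E[h(X)X]|\le\|h\|_2,\qquad|\mathbb E[h(X)X]|\le\Psi(t):=t\sqrt{2\log(2/t)}.\tag{10}$$
The first bound is Bessel's inequality. The second is the standard level-one inequality. To prove it, take a unit vector $u$ and apply Jensen's inequality under the density $|h|/t$:
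$$\exp\big(\lambda\,\mathbb E|h(X)\,u^\top X|/t\big)\le\mathbb Ee^{\lambda|u^\top X|}/t\le2e^{\lambda^2/2}/t.$$
Then optimize over $\lambda>0$. On the cube we also have $|\mathbb E[h(X)X]|\le\sqrt d\,t$.

The function $\Psi$ is concave on $[0,1]$, and $\Psi(t)\le2\sqrt t$. If $\Psi(t)\ge cd/\sqrt n$, then $t\ge c^2/(4n)$, so $\log(2/t)=O(\log n)$. For $n\ge2$ we conclude that
$$\Psi(t)\ge\frac{cd}{\sqrt n}\quad\Longrightarrow\quad t\ge\frac{c'd}{\sqrt{n\log n}},\tag{11}$$
where $c'>0$ depends only on $c$.

### C.2 Proof of Theorem 3(a)

**Efficient sets are close to the oracle.** Let $\varphi$ be the standard normal density and $m(x)=\theta^\top x$. For each $x$,
$$\int_{\mathcal C(x)\triangle\mathcal C_\theta(x)}|\varphi(y-m(x))-\varphi(z)|\,dy=\big(1-\alpha-\mathbb P[Y\in\mathcal C(x)\mid X=x,\mathcal C]\big)+\varphi(z)\big(\operatorname{Leb}\mathcal C(x)-2z\big).$$
The expectation of the right side is at most $\eta$. For small $\eta$, the set on which the integrand is at most $\sqrt\eta$ has length $O_\alpha(\sqrt\eta)$. Hence
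$$\mathbb E\operatorname{Leb}\big(\mathcal C(X)\triangle\mathcal C_\theta(X)\big)\le C_\alpha\sqrt\eta.$$

**An estimator read from the set map.** Define
$$t_{\mathcal C}(x)=\frac12\int_{\mathcal C(x)\cap[-2z,2z]}\operatorname{sign}(y)\,dy,\qquad T(\mathcal C)=\mathbb E_X[t_{\mathcal C}(X)X].$$
Then $|t_{\mathcal C}|\le z$ and $|t_{\mathcal C}(x)-t_{\mathcal C'}(x)|\le\frac12\operatorname{Leb}(\mathcal C(x)\triangle\mathcal C'(x))$. Equal maps give equal values of $T$, so $T$ is $\rho$-replicable.

For the oracle, $t_{\mathcal C_\theta}=m$ wherever $|m|\le z$, and $|t_{\mathcal C_\theta}-m|\le2m^2/z$ elsewhere. Also $\mathbb Em(X)^4\le3|\theta|^4$ and $\mathbb E[m(X)X]=\theta$. By the first bound in (10),
$$\mathbb E_\theta|T-\theta|\le C_\alpha(\eta^{1/4}+|\theta|^2).$$

**Applying the inequality.** The model is regular on the open unit ball, with $\mathcal I=1$. Apply Theorem 1 to $T$, with $L=I_d$ and the prior $\omega_b$ for $b=\eta^{1/8}/\sqrt d$. On its support $|\theta|^2\le\eta^{1/4}$. By (3), the error term is at most $C_\alpha d\,\eta^{1/8}$. This is at most $(1-\rho)d/2$ once $\eta_0$ is small. With the expectation now including the prior,
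$$\mathbb E|T-T'|\ge\frac{(1-\rho)d}{336\sqrt n}.$$

Put $h=(t_{\mathcal C}-t_{\mathcal C'})/(2z)$ and $\bar t=\mathbb E|h(X)|$, so that $\bar t\le\sup\chi/(4z)$. By C.1 and Jensen's inequality,
$$\mathbb E|T-T'|\le2z\min\{\sqrt d\,\bar t,\ \Psi(\bar t)\}.$$
The first term in the minimum gives $\bar t\ge c\sqrt{d/n}$. By (11), the second gives $\bar t\ge cd/\sqrt{n\log n}$. These two bounds prove (a). ∎

### C.3 Proof of Theorem 3(b) and (c)

Write $n_2$ for the size of the second half. The threshold $\tilde\tau$ is the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest score. Given the first half and the seed, the score function is fixed. Since $\tau\ge\tilde\tau$, exchangeability gives marginal coverage at least $1-\alpha$ under every law. The rest of the proof works under the model.

**The center.** We have $\mathbb E[YX]=\theta$ and $\mathbb E|YX|^2\le2d$, so $\mathbb E|\hat\theta-\theta|^2\le Cd/n$. The rounding errors of the tables are odd functions of disjoint blocks, and each is bounded by $\beta$. They are therefore orthogonal, and
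$$\|\hat m-m\|_2\le|\hat\theta-\theta|+\beta\sqrt K=|\hat\theta-\theta|+\beta_0.\tag{12}$$

Put $\Delta=\hat\theta-\hat\theta'$, with blocks $\Delta_j$. By (4),
$$\mathbb E|\hat m(X)-\hat m'(X)|\le\sum_j\mathbb E|\Delta_j^\top X_j|\le\sqrt K\,\mathbb E|\Delta|\le\frac{Cd}{\sqrt{kn}}.\tag{13}$$
By (4) and a union bound, the two analysts' tables differ with probability at most
$$\frac{2^k}{\beta}\sum_j\mathbb E|\Delta_j^\top X_j|\le C\,2^kK\sqrt{d/n}\le Cn^{-1/16}.$$
The last step uses $2^k\le2n^{1/16}$ and $K\le d\le n^{1/4}$. This probability is at most $\rho/2$ for $n\ge Cd^4$.

**The radius.** Condition on the first half and the seed. By (12), the scores have second moment at most $1+(2+\beta_0)^2$. For large $n$, at least $\alpha n_2/2$ of them are at least $\tilde\tau$. The conditional second moment of $\tilde\tau$ is thus at most $C$.

Suppose $|\hat\theta-\theta|\le\beta_0$. Then (12) and the choice of $\beta_0$ show that a score is at most $z+\eta/4$ with probability at least $1-\alpha+\beta_0$. By Hoeffding's inequality, $\tilde\tau>z+\eta/4$ then has conditional probability at most $e^{-cn}$. The event $|\hat\theta-\theta|>\beta_0$ has probability at most $Cd/n$. Conditional Cauchy–Schwarz in each case gives
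$$\mathbb P[\tau\ne z+\eta/4]\le Cd/n,\qquad\mathbb E[\tau-z-\eta/4]\le Cd/n.$$

For $n\ge Cd$, the expected length is therefore at most $2z+\eta$, and the two radii differ with probability at most $\rho/2$. Finally,
$$\chi(\theta)\le2\,\mathbb E|\hat m(X)-\hat m'(X)|+2\,\mathbb E|\tau-\tau'|\le\frac{Cd}{\sqrt{kn}}+\frac{Cd}n.$$
Since $k\asymp\min\{d,\log n\}$, this proves (b).

Without rounding, the left side of (13) is at most $\mathbb E|\Delta|\le C\sqrt{d/n}$, and the analysis of the radius is unchanged. This proves (c). ∎

### C.4 Proof of Corollary 1

Write $\theta=e_1+\vartheta$ with $|\vartheta|<\frac12$, where $e_1$ is the first basis vector. This model is regular with $\mathcal I=\frac14$. Let $\Pi$ be the orthogonal projection onto $e_1^\perp$, and define
$$T(h)=\sqrt{\pi/2}\;\mathbb E_X[h(X)X]-e_1.$$
For $h(x)=\operatorname{sign}\theta^\top x$, this equals $\theta/|\theta|-e_1=\Pi\vartheta+O(|\vartheta|^2)$. By (10), the learner satisfies $\mathbb E|T-\Pi\vartheta|\le C(\sqrt\eta+|\vartheta|^2)$.

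Apply Theorem 1 with $L=\Pi$ and the prior $\omega_b$ for $b=\eta^{1/4}/\sqrt d$. Here $\nu(\Pi)=d-1$, and the error term is at most $Cd\,\eta^{1/4}$. For small $\eta$ we obtain $\mathbb E|T-T'|\ge cd/\sqrt n$. Now apply (10) to $(h-h')/2$, followed by Jensen's inequality and (11).

For the plain rule, $\mathbb E[YX]$ is a positive multiple of $\theta$ whose length is bounded below by an absolute constant. Its empirical version has mean squared error at most $d/n$, so the expected angle between two runs is $O(\sqrt{d/n})$. Two homogeneous halfspaces disagree with probability equal to their angle divided by $\pi$. ∎

## D Proof of Theorem 4

Constants in this appendix depend only on $\alpha$. Put $p=1-\alpha$.

**The hard family.** Let $\Delta=\min\{\alpha,p\}/2$. Let $w$ be the piecewise linear function that vanishes at $0$ and $1$ and equals $1$ on $[p-\Delta,p+\Delta]$. For $|\theta_j|<\Delta/2$ set
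$$F_j(t)=t+\theta_jw(t).$$
The densities lie in $[\frac12,\frac32]$, and the $p$-quantile is $p-\theta_j$. Treat one score from each group as a single observation. The resulting model is regular with $\mathcal I=2/\Delta^2$.

Let $b=K\varepsilon$ for a large absolute constant $K$, and choose $\varepsilon_0$ so that $b<\Delta/2$. Let $T_j$ be $p-\tau_j$ clipped to $[-b,b]$. Each $F_j$ has slope one on $[p-b,p+b]$. For $\theta\in[-b,b]^d$ it follows that
$$|T_j-\theta_j|\le\min\{2b,\ |F_j(\tau_j)-p|\},\qquad|T_j-T_j'|\le\min\{2b,\ |F_j(\tau_j)-F_j(\tau_j')|\}.$$
The four requirements therefore give
$$\mathbb E|T-\theta|\le\sqrt{2b\varepsilon d},\qquad\sum_j\mathbb E|T_j-T_j'|\le d\min\{2b\rho,\,2b\gamma,\,\chi\}\le Cd\varepsilon s.\tag{14}$$

**The lower bound.** Apply Theorem 1 with $L=I_d$ and $\omega_b$. The error term is at most $80\pi d\sqrt{2/K}\le d/4$, and $a\ge\frac12$. Hence $\mathbb E|T-T'|\ge cd/\sqrt n$ on average over the prior. By Cauchy–Schwarz and (14),
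$$\frac{c^2d^2}{n}\le\rho\,\mathbb E|T-T'|^2\le2b\rho\sum_j\mathbb E|T_j-T_j'|\le C\rho\,d\,\varepsilon^2s.$$
Thus $n\ge cd/(\varepsilon^2\rho s)$.

Next apply Theorem 1 in dimension one to $T_j$, with the other parameters fixed. The error term is at most $80\pi/K\le\frac14$. Averaging over the other parameters gives $\mathbb E|T_j-T_j'|\ge c/\sqrt n$. Summing over $j$ and using (14) gives $n\ge c/(\varepsilon s)^2$.

**The upper bound.** Let $\tilde\tau_j$ be the split-conformal threshold of group $j$. The variable $F_j(\tilde\tau_j)$ is a uniform order statistic, so $\mathbb E(F_j(\tilde\tau_j)-p)^2\le C/n$. The lower density bound then gives $\mathbb E(\tilde\tau_j-\tilde\tau_j')^2\le C/n$.

Put $k=\lceil ds/\rho\rceil\le d$. Split the groups into $\lceil d/k\rceil\le2\rho/s$ blocks of size at most $k$. On a block $J$, draw $\tau_J$ from the cosine density on the cube $\tilde\tau_J+[0,\varepsilon/4]^J$.

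The draw is made by shared rejection sampling, as in Kindler et al. (2008). The seed supplies independent uniform points in a fixed box that contains the regions under all these densities. Each analyst takes the first point lying under its own density. The analysts agree if the first point under either density lies under both. Their mismatch probability is thus at most the $L^1$ distance between the densities. By (3), each block mismatches with probability at most
$$q:=\frac C\varepsilon\sqrt{\frac kn}.$$

Thresholds only move upward, so marginal coverage is preserved in each group. The four required quantities are bounded as follows.

- The coverage error is at most $\varepsilon/2+C/\sqrt n$.
- The overall mismatch probability is at most $2\rho q/s$.
- Each group mismatches with probability at most $q$.
- On a mismatch, $|\tau_j-\tau_j'|\le\varepsilon/4+|\tilde\tau_j-\tilde\tau_j'|$, so the churn is at most $\varepsilon q/2+C/\sqrt n\le C\varepsilon q$.

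All four requirements hold once $q\le cs$, that is, once $n\ge Ck/(\varepsilon s)^2$. Since $k\le1+ds/\rho$, this matches the lower bound. ∎
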